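\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Peak Bounds for Linear Difference Equations,\\ One Root at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the bounds of Polyak, Shcherbakov, and Smirnov on peaks in
stable scalar linear difference equations with constant coefficients. It removes one
characteristic root at a time and uses only the triangle inequality.
First, for the initial vector $(0,\dots,0,1)$, the solution with all roots equal to
$\rho\in(0,1)$ is a lower bound if the roots are real and at least~$\rho$, and an upper
bound if the roots, real or complex, have modulus at most~$\rho$.
Second, over all roots in that disc and all initial vectors in the unit cube, equal roots
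and alternating initial values are the worst case. This was conjectured by the same
authors and proved by Ostrovskii and Shcherbakov with Schur polynomials, which are not
needed here.
Third, the same worst case is obtained in the presence of bounded noise.
\end{abstract}

\section{Introduction}

Stability of a linear difference equation says little about the early part of a
trajectory. A solution that starts in the unit cube can become very large before it
decays. Such \emph{peaks} matter in the design of discrete-time
controllers~\cite{APS} and in the analysis of momentum methods of
optimization~\cite{DKP}.

Polyak, Shcherbakov, and Smirnov~\cite{PSS} showed that the equation with equal
characteristic roots is the natural benchmark for this effect. They solved it explicitly
(their Theorem~2.1) and proved that it gives lower and upper bounds for equations with
real roots (their Theorem~2.2, which is our main target). The proof of these bounds
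assumes that the roots are distinct, takes a column of the inverse Vandermonde matrix,
applies the mean value theorem for divided differences, and passes to the limit. They
also treated bounded noise for equal roots (their Theorem~2.3), and conjectured that
equal roots remain the worst case for complex roots in a disc and arbitrary initial
values in the unit cube.

The conjecture was proved by Ostrovskii and Shcherbakov~\cite{OS}, whose work is the
closest to the present one. They reduce the problem to Lagrange interpolation of
monomials, identify the coefficients, up to sign, with Schur polynomials of hook shape,
and use the positivity of these polynomials. The link between hook Schur polynomials and
linear recursions appears earlier, e.g., in~\cite{MW}. For the single initial vector
$(0,\dots,0,1)$ it reduces to the classical fact that the solution is a complete
homogeneous symmetric polynomial in the roots, so that the bounds for this vector can
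also be obtained by counting monomials.

All these arguments begin by finding a formula for the solution in terms of arbitrary
roots. In this paper we show that no such formula is needed. The three theorems
of~\cite{PSS} and the conjecture follow from the explicit solution for equal roots and
one comparison lemma, proved by a few lines of induction on the order. The lower and the
upper bound are the same inequality with the two equations interchanged. Multiple roots,
complex roots, and noise require no separate argument.

Splitting a difference operator into first-order factors is a classical device; see
\cite{Hartman,Sedaghat}. What we add is the observation that \emph{domination by an
alternating initial vector survives the removal of a factor}. Our contribution is the
proof; the bounds themselves are stated in \cite{PSS,OS} or can be derived from the
formulae there. No result from the literature is used below.

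We use the following notation: $E$ is the shift of sequences, $(Ex)_k=x_{k+1}$ for
$k\ge0$; $C_k^m=k(k-1)\cdots(k-m+1)/m!$ is the binomial coefficient; $\|\cdot\|_\infty$ is
the maximum norm; $\lfloor\cdot\rfloor$ is the integer part; empty products equal~$1$.

\section{Bounds on deviations of solutions}

\subsection{Setting of the problem}

Let $n\ge1$. We study the equation
\begin{equation}\label{eq:main}
x_k+a_1x_{k-1}+\dots+a_nx_{k-n}=0,\qquad k\ge n,
\end{equation}
with the initial vector $x^{(0)}=(x_0,\dots,x_{n-1})$ and the characteristic polynomial
\[
p(z)=z^n+a_1z^{n-1}+\dots+a_n=(z-\lambda_1)\cdots(z-\lambda_n).
\]
In operator form, \eqref{eq:main} reads $p(E)x=0$. The coefficients and initial values
may be complex; all extremal examples below are real. The quantity of interest is
\[
\eta(x^{(0)})=\sup_{k\ge n}|x_k|,
\]
and a solution with $\|x^{(0)}\|_\infty=1$ has a \emph{peak} if $\eta(x^{(0)})>1$.
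Throughout, $0<\rho<1$, and two initial vectors are singled out:
\[
e=(0,\dots,0,1),\qquad s=((-1)^{n-1},\dots,-1,1).
\]

\subsection{Equal roots: The benchmark solutions}

The computation in this subsection is standard and essentially that of~\cite{PSS}; it is
included for completeness. Consider
\begin{equation}\label{eq:equal}
(E-\rho)^nx=0.
\end{equation}
For a polynomial $P$, the operator $E-\rho$ sends $P(k)\rho^k$ to
$\rho\,(P(k+1)-P(k))\rho^k$, and thus lowers the degree of~$P$. Hence $P(k)\rho^k$
solves~\eqref{eq:equal} whenever $\deg P<n$. In particular, so does
\begin{equation}\label{eq:closed}
x_k=\sum_{i=0}^{n-1}x_iP_i(k)\rho^{k-i},\qquad
P_i(k)=\prod_{\substack{0\le j\le n-1\\ j\ne i}}\frac{k-j}{i-j},
\end{equation}
and its first $n$ terms are visibly $x_0,\dots,x_{n-1}$. Put
\[
\beta_{k,n}=C_k^{n-1}\rho^{k-n+1},\qquad
\alpha_{k,n}=\sum_{i=0}^{n-1}|P_i(k)|\rho^{k-i},
\]
and let $\beta_n$ and $\alpha_n$ be the maxima of these quantities over $k\ge n$; both
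tend to zero as $k\to\infty$, so the maxima exist.

\begin{theorem}\label{th:equal}
The solution of~\eqref{eq:equal} is given by~\eqref{eq:closed}.

For $k\ge n$ and $\|x^{(0)}\|_\infty\le1$ we have $|x_k|\le\alpha_{k,n}$, and
$x_k=\alpha_{k,n}$ if $x^{(0)}=s$.

If $x^{(0)}=e$, then $x_k=\beta_{k,n}$ for all $k\ge0$. This sequence is maximal at
$K_\beta=\lfloor (n-1)/(1-\rho)\rfloor$, and it has a peak if and only if $\rho>1/n$.
\end{theorem}

\begin{proof}
For $k\ge n$, all numerators in $P_i(k)$ are positive and exactly $n-1-i$ denominators
are negative, so $P_i(k)$ has the sign of $s_i$. This gives the claims on $\alpha_{k,n}$.
Next, $P_{n-1}(k)=C_k^{n-1}$, so the solution starting from $e$ is $\beta_{k,n}$. For
$k\ge n$, the ratio $\beta_{k,n}/\beta_{k-1,n}=\rho k/(k-n+1)$ is at least $1$ exactly when
$k\le(n-1)/(1-\rho)$, which gives $K_\beta$. This ratio is nonincreasing in $k$ and starts
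at $n\rho$, while $\beta_{n-1,n}=1$. Hence a peak occurs exactly when $n\rho>1$.
\end{proof}

\subsection{Removing one root: A comparison lemma}

We now compare two equations of the same order. The right-hand sides in (i) below are
needed only for noise; for homogeneous equations, (i) reads $0\le0$.

\begin{lemma}\label{lem}
Let $n\ge0$, and let $p(z)=\prod_{j=1}^n(z-\lambda_j)$ and $q(z)=\prod_{j=1}^n(z-r_j)$,
where $\lambda_j\in\mathbb C$, $r_j\in\mathbb R$, and $|\lambda_j|\le r_j$. Suppose that a
complex sequence $x$ and a real sequence $X$ satisfy
\begin{itemize}
\item[(i)] $|(p(E)x)_k|\le(q(E)X)_k$ for all $k\ge0$;
\item[(ii)] $|x_i|\le(-1)^{n-1-i}X_i$ for $0\le i\le n-1$.
\end{itemize}
Then $|x_k|\le X_k$ for all $k\ge n$.
\end{lemma}

\begin{proof}
We use induction on $n$. For $n=0$ the conclusion is (i). For $n\ge1$, put
\[
y_k=x_{k+1}-\lambda_nx_k,\qquad Y_k=X_{k+1}-r_nX_k .
\]
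These sequences satisfy (i) with the last factor deleted from $p$ and from $q$. They also
satisfy (ii) with $n-1$ in place of $n$, since for $0\le i\le n-2$
\begin{equation}\label{eq:key}
|y_i|\le|x_{i+1}|+r_n|x_i|\le(-1)^{n-2-i}(X_{i+1}-r_nX_i)=(-1)^{n-2-i}Y_i .
\end{equation}
Hence $|y_k|\le Y_k$ for all $k\ge n-1$. Now $|x_k|\le X_k$ holds for $k=n-1$ by (ii), and
it passes from each $k\ge n-1$ to $k+1$:
\[
|x_{k+1}|=|\lambda_nx_k+y_k|\le r_nX_k+Y_k=X_{k+1}.\qedhere
\]
\end{proof}

\subsection{Arbitrary roots: Bounds from below and from above}

The main theorem is a direct application of the lemma.

\begin{theorem}\label{th:main}
Let $x$ solve~\eqref{eq:main}, and let $0<\rho<1$. The following hold for all $k\ge n$.

(a) If all roots are real and $\lambda_j\ge\rho$, then
\[
x_k\ge\beta_{k,n}\ \text{ for } x^{(0)}=e,\qquad
x_k\ge\alpha_{k,n}\ \text{ for } x^{(0)}=s.
\]
Thus $\eta(e)\ge\beta_n$ and $\eta(s)\ge\alpha_n$.

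(b) If all roots, real or complex, satisfy $|\lambda_j|\le\rho$, then
\[
|x_k|\le\beta_{k,n}\ \text{ for } x^{(0)}=e,\qquad
|x_k|\le\alpha_{k,n}\ \text{ for } \|x^{(0)}\|_\infty\le1.
\]
Thus $\eta(e)\le\beta_n$, and $\eta(x^{(0)})\le\alpha_n$ for $\|x^{(0)}\|_\infty\le1$.

All the bounds are attained for $\lambda_j\equiv\rho$, with $x^{(0)}=e$ or $x^{(0)}=s$,
respectively.
\end{theorem}

\begin{proof}
Let $c$ be $e$ or $s$; in both cases $|c_i|=(-1)^{n-1-i}c_i$. Let $u$ be the solution
of~\eqref{eq:equal} starting from $c$. By Theorem~\ref{th:equal}, for $k\ge n$ we have
$u_k=\beta_{k,n}$ or $u_k=\alpha_{k,n}$, respectively, which also proves the last claim.

(a) If $x^{(0)}=c$, apply Lemma~\ref{lem} to the sequence $u$, with roots $\rho$, and the
majorant $x$, with roots $\lambda_j\ge\rho$. It gives $u_k\le x_k$.

(b) In both cases $|x_i|\le|c_i|$ for $i<n$. Apply Lemma~\ref{lem} to the sequence $x$,
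with roots $\lambda_j$, and the majorant $u$, with roots $\rho\ge|\lambda_j|$. It gives
$|x_k|\le u_k$.
\end{proof}

We make three comments.

First, the bounds involving $\beta_{k,n}$ contain Theorem~2.2 of~\cite{PSS}, where the
roots in (b) are assumed real. (The value $\rho=0$, formally allowed there in (b), is
trivial: $x_k=0$ for $k\ge n$.) The upper bound by $\alpha_{k,n}$ is the Worst-case
Conjecture of~\cite{PSS}.

Second, a reader interested only in Theorem~2.2 of~\cite{PSS} can skip
both~\eqref{eq:closed} and~\eqref{eq:key}. The whole proof is then as follows. For $n=1$
we have $x_k=\lambda_1^k$ and $\beta_{k,1}=\rho^k$. For $n\ge2$, if $x$ starts from
$(0,\dots,0,1)$, then so does the solution $y=(E-\lambda_n)x$ of the equation of order
$n-1$ with roots $\lambda_1,\dots,\lambda_{n-1}$. By the definition of $y$ and by Pascal's
rule,
\[
x_{k+1}=\lambda_nx_k+y_k,\qquad \beta_{k+1,n}=\rho\beta_{k,n}+\beta_{k,n-1},\qquad
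x_0=\beta_{0,n}=0.
\]
Induction on $n$, and then on $k\ge0$, gives $x_k\ge\beta_{k,n}$ if all
$\lambda_j\ge\rho$, and $|x_k|\le\beta_{k,n}$ if all $|\lambda_j|\le\rho$.

Third, the radii need not be equal. By Lemma~\ref{lem}, for every $k\ge n$ the maximum of
$|x_k|$ over $|\lambda_j|\le r_j$ and $|x_i|\le w_i$, $0\le i<n$, is attained at
$\lambda_j=r_j$ and $x_i=(-1)^{n-1-i}w_i$. This is the extremal assertion of
\cite[Theorem~1]{OS}. That theorem also expresses the maximum through Schur polynomials;
we neither use nor reprove this expression.

\subsection{Equations with bounded noise}

Consider now the equation
\begin{equation}\label{eq:noise}
x_k+a_1x_{k-1}+\dots+a_nx_{k-n}=v_k,\qquad |v_k|\le\varepsilon,\qquad k\ge n,
\end{equation}
with $\varepsilon>0$. For equal roots, the next result is Theorem~2.3 of~\cite{PSS}.

\begin{theorem}\label{th:noise}
Let $x$ solve~\eqref{eq:noise} with $\|x^{(0)}\|_\infty\le1$, and let all roots satisfy
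$|\lambda_j|\le\rho$, where $0<\rho<1$. Then for all $t\ge n$
\[
|x_t|\le\alpha_{t,n}+\varepsilon\sum_{m=0}^{t-n}C_{m+n-1}^{n-1}\rho^m
<\alpha_n+\varepsilon(1-\rho)^{-n}.
\]
The middle expression equals $x_t$ for $\lambda_j\equiv\rho$, $x^{(0)}=s$, and
$v_k\equiv\varepsilon$.
\end{theorem}

\begin{proof}
Let $X$ solve $(E-\rho)^nX\equiv\varepsilon$ with the initial vector $s$. By
Lemma~\ref{lem}, $|x_t|\le X_t$, and it remains to compute $X_t$. Put
$\sigma_t=\sum_{0\le k<t}\beta_{k,n}$. Then $\sigma_0=\dots=\sigma_{n-1}=0$ and
$\sigma_n=1$. Since $(E-1)\sigma$ solves~\eqref{eq:equal}, the sequence $(E-\rho)^n\sigma$
is constant, and its first term is $1$. By linearity,
$X_t=\alpha_{t,n}+\varepsilon\sigma_t$ for $t\ge n$. Finally,
$\sigma_t=\sum_{m=0}^{t-n}C_{m+n-1}^{n-1}\rho^m$ is a partial sum of the binomial series
for $(1-\rho)^{-n}$, whose terms are positive.
\end{proof}

\section{Vector equations in factored form}

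The proof of Lemma~\ref{lem} never interchanges two factors, and it uses $\lambda_n$ only
through the inequality $|\lambda_nx_k|\le r_n|x_k|$. It therefore applies in a wider
setting. Let $x_k$ take values in a normed space, and let
\[
(L_jx)_k=x_{k+1}-\Lambda_{j,k}x_k,\qquad \|\Lambda_{j,k}\|\le r_j,\qquad j=1,\dots,n,
\]
where the linear maps $\Lambda_{j,k}$ may depend on time and need not commute. With
$y=L_nx$ and norms in place of absolute values, the same lines prove the lemma with
$L_1\cdots L_n$ in place of $p(E)$.

In particular, if $L_1\cdots L_nx=0$, all $\|\Lambda_{j,k}\|\le\rho$, and $\|x_i\|\le1$ for
$i<n$, then $\|x_k\|\le\alpha_{k,n}$ for all $k\ge n$. We stress that the factorization is
part of the hypothesis. Nothing is claimed under a bound on eigenvalues alone, or on the
characteristic roots computed at each fixed time.

\section{Conclusions and open directions}

The extremal role of equal roots has an elementary cause. Removing a first-order factor
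preserves domination by an alternating initial vector, and restoring the factor preserves
domination at later times. Together with the explicit solution for equal roots, this
yields the lower and upper bounds on peaks, the worst case over a disc, and the estimate
under bounded noise.

The method has two limitations which suggest further work. First, the lower bounds need
positive real roots, because the equation under study has to serve as the majorant.
Second, the upper bounds see only the moduli of the roots; sharper estimates for roots
confined to a sector away from the real axis would require an additional idea.

\end{document}
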